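# A superexponential barrier for simplicial algorithms to test copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Simplicial algorithms prove copositivity of an $n\times n$ matrix $A$ by dividing the standard simplex until, for the vertex matrix $V$ of each piece, $V^TAV$ lies in a given set $\mathcal M$ of copositive matrices. If $\mathcal M$ is the nonnegative cone, $n!$ pieces always suffice. We show, for every $\beta<1/16$, that more than $n^{\beta n}$ pieces are needed in the worst case for two large classes of sets. Unless NP = co-NP, this holds for infinitely many $n$ whenever membership in $\mathcal M$ is in NP and $\mathcal M$ is closed under adding nonnegative matrices. It holds unconditionally, for all large $n$, whenever $\mathcal M$ is permutation invariant and has a semidefinite lift of size at most $\exp(n^c)$, where $c=c(\beta)>0$. Both bounds apply to every subdivision rule.

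**Keywords** Copositive matrices · Simplicial partitions · Lower bounds · Maximum clique problem · Semidefinite programming

**Mathematics Subject Classification** 15B48 · 68Q17 · 90C20 · 90C22 · 90C57

## 1 Introduction

Many hard optimization problems can be expressed through the copositive cone

$$\mathcal C_n=\{A\in\mathcal S_n : x^TAx\ge 0\text{ for all }x\ge0\},$$

where $\mathcal S_n$ is the space of symmetric matrices of order $n$. Membership in this cone is co-NP-complete [17]. The standard example comes from a graph $G$ with adjacency matrix $A_G$ and clique number $\omega$. Let $E$ be the all-ones matrix and $\Delta^S$ the standard simplex, and put $B_\lambda(G)=\lambda(E-A_G)-E$. The theorem of Motzkin and Straus [16] (see also [6]) gives

$$\min_{x\in\Delta^S}x^TB_\lambda(G)x=\frac{\lambda}{\omega}-1\qquad(\lambda>0).\tag{1}$$

Bundfuss and Dür [4] test copositivity by subdividing $\Delta^S$ until $V^TAV$ is entrywise nonnegative for the vertex matrix $V$ of every piece. Sponsel, Bundfuss and Dür [21] proved that this method enumerates all cliques of $G$ when it verifies $B_\lambda(G)$. They therefore replaced the nonnegative cone $\mathcal N$ by an arbitrary set $\mathcal M\subseteq\mathcal C_n$, and asked which $\mathcal M$ best balances the cost of an iteration against the number of iterations. They proposed $\mathcal S^++\mathcal N$, where $\mathcal S^+$ is the semidefinite cone, and a cheaper cone $\mathcal H$ between $\mathcal N$ and $\mathcal S^++\mathcal N$. Further choices and related schemes appear in [2,23] and, recently, in [1].

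To our knowledge, the clique enumeration theorem is the only published lower bound for this algorithm. It concerns $\mathcal M=\mathcal N$ and cannot exceed $2^n$. Lower bounds for branch-and-bound with general disjunctions, such as [7], use a prescribed linear relaxation. Lower bounds for arbitrary semidefinite relaxations [13,14] do not allow branching.

Here we let both the set $\mathcal M$ and the subdivision vary. For every $\beta<1/16$, we prove that some strictly copositive matrices need more than $n^{\beta n}$ simplices in each of the following situations.

- Membership in $\mathcal M$ is in NP, $\mathcal M+\mathcal N\subseteq\mathcal M$, and NP $\ne$ co-NP. The bound then holds for infinitely many $n$. No convexity or symmetry is required, and for midpoint bisection the condition $\mathcal M+\mathcal N\subseteq\mathcal M$ can be dropped (Theorem 5.1).
- The set $\mathcal M$ is permutation invariant and has a semidefinite lift of size at most $\exp(n^c)$, where $c=c(\beta)>0$. No complexity assumption is needed, and for each large $n$ one matrix is hard for all such sets (Theorem 5.2).

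Since $n!$ simplices suffice for $\mathcal M=\mathcal N$, these sets can improve only the constant in the exponent. For comparison, copositivity can be decided by $2^n-1$ linear programs [8]. So the bounds do not follow from the difficulty of the decision problem. They show a limitation of simplicial subdivision itself.

Both results come from one geometric statement, Theorem 4.1. It embeds any matrix $B$ of order at most $n^\gamma$, for a small $\gamma>0$, into a matrix $A$ of order $n$. Every small partition then has a piece on which $A$ reproduces $B$ up to scaling and a small error. A test that accepts this one piece has done essentially all the work of proving $B$ copositive.

Several ideas in the proof have earlier sources. Bounding volumes by Hadamard's inequality is the classical approach to triangulations of the cube, see [20]. Our embedding is inspired by the random quotients of Gluskin [9] and the saturation constructions of Szarek and Tomczak-Jaegermann [22]. The property we need from a random matrix resembles the robust asymmetry of random graphs [12]. The link between short certificates and NP = co-NP is due to Cook and Reckhow [5].

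Section 2 fixes the model. Section 3 shows the idea in a simple form for the maximum clique problem. The embedding is constructed in Sect. 4 and applied to the choice of $\mathcal M$ in Sect. 5.

## 2 Counting simplices

### 2.1 Setting and notation

We write $e$ for the all-ones vector and $e_i$ for the unit vectors. The largest absolute value of an entry of $A$ is $|A|$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Inequalities between matrices are entrywise.

A *cover* $\mathcal P$ is a finite family of $(n-1)$-dimensional simplices whose union is $\Delta^S$. They may overlap. If $V$ has the vertices of $\Delta\in\mathcal P$ as its columns, then $V\ge0$ and all column sums are one. We normalize volume by $\operatorname{vol}(\Delta^S)=1$, so that $\operatorname{vol}(\Delta)=|\det V|$.

Let $\mathcal M\subseteq\mathcal C_n$. A cover *certifies* $A$ if each member satisfies $V^TAV\in\mathcal M$ for some order of its vertices. We define

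$$T(A,\mathcal M)=\min\{|\mathcal P| : \mathcal P\text{ certifies }A\},$$

with $\min\emptyset=\infty$. When the algorithm of [21] declares $A$ copositive, the simplices it has discarded form such a cover. It therefore performs at least $T(A,\mathcal M)$ iterations, whatever the refinement strategy. We write $T^{\rm mid}(A,\mathcal M)$ for the same minimum over partitions obtained by repeatedly bisecting edges at their midpoints.

Our superexponential bounds use matrices from

$$\mathcal C_n^{\mathbb Z}=\{A\in\mathcal S_n : A\text{ is integral},\ |A|\le n^2,\ x^TAx\ge1\text{ for all }x\in\Delta^S\}.$$

These matrices have short entries, and their relative distance from the boundary of $\mathcal C_n$ is at least inverse polynomial.

### 2.2 Upper bounds

We record two simple bounds for comparison. The first is a geometric form of Gaddum's criterion [8].

**Proposition 2.1** *Every $A\in\mathcal C_n$ satisfies $T(A,\mathcal N)\le n!$. Every $A\in\mathcal C_n^{\mathbb Z}$ satisfies $T^{\rm mid}(A,\mathcal N)\le(4n^3)^{n-1}$.*

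*Proof* The first claim is trivial for $n=1$. For $n>1$, let $u$ minimize $x^TAx$ on $\Delta^S$. Optimality gives $u^TAv\ge u^TAu\ge0$ for all $v\in\Delta^S$. By induction, cover each facet not containing $u$ by at most $(n-1)!$ certified simplices. Adding $u$ as a vertex to all of them gives the required cover.

For the second claim, use coordinates $1=y_0\ge y_1\ge\dots\ge y_n=0$ with $x_i=y_{i-1}-y_i$. After $k(n-1)$ generations of Maubach's midpoint bisection [15], each simplex lies in an axis-parallel cube of side $2^{-k}$ in these coordinates. Any two of its vertices $u,v$ satisfy $\|u-v\|_1\le2n2^{-k}$, and hence $u^TAv\ge1-2n^32^{-k}$. Choose $k$ with $2n^3\le2^k<4n^3$. □

### 2.3 Checkable tests

Consider a family $\mathcal M=(\mathcal M_n)$ with $\mathcal M_n\subseteq\mathcal C_n$. We call it *checkable* if its rational members form a language in NP. This includes every family with a polynomial-time membership test. We call it *monotone* if $\mathcal M_n+\mathcal N\subseteq\mathcal M_n$ for all $n$, as is the case for convex cones containing $\mathcal N$.

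Monotonicity is needed only to deal with vertices that have no short description.

**Lemma 2.2** *Let $A$ be rational and let $\Delta\subseteq\Delta^S$ satisfy $V^TAV\in\mathcal M_n$. Assume that $\mathcal M$ is monotone, or that $\Delta$ arises by midpoint bisection and has volume at least $n^{-n}$. Then there is a rational $C\in\mathcal M_n$, of encoding length polynomial in that of $A$, with $|C-V^TAV|\le2^{-n}$.*

*Proof* In the first case, round each entry of $V^TAV$ up to a multiple of $2^{-n}$, and note that $|V^TAV|\le|A|$. In the second case, each bisection halves the volume, so at most $n\log_2n$ bisections lead to $\Delta$. The entries of $V$ have at most that many binary places, and we take $C=V^TAV$. □

**Lemma 2.3** *Let $\mathcal M$ be checkable. Suppose that for every sufficiently large graph $F$, with $m$ nodes and clique number $\omega$, there are $n$, rational matrices $C\in\mathcal M_n$ and $W\ge0$ of encoding length polynomial in $m$, and a real $\mu\ge0$ such that*

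$$\mu W^TCW\le B_\omega(F)+\tfrac1{3\omega}E.\tag{2}$$

*Then NP = co-NP.*

*Proof* We show that the co-NP-complete statement "$\omega(F)\le k$" has short certificates. A certificate consists of a positive integer $\lambda\le k$, matrices $C$ and $W\ge0$, and a witness for $C\in\mathcal M_n$. The verifier checks the witness. It also checks that (2), with $\lambda$ in place of $\omega$, has a solution $\mu\ge0$, which is a linear system in one unknown.

By assumption, true statements have certificates. Conversely, suppose a certificate is accepted. Then $\mu W^TCW$ is copositive, and so is $B_\lambda(F)+E/(3\lambda)$. If $\omega(F)\ge\lambda+1$, then by (1) the quadratic form of this matrix has minimum at most $-1/(\lambda+1)+1/(3\lambda)<0$ on the standard simplex, a contradiction. □

## 3 A first bound for the maximum clique problem

A simplex of large volume must have many vertices close to unit vectors. If $A$ has many identical diagonal blocks, one of them therefore reappears in $V^TAV$.

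**Lemma 3.1** *Let $A$ have $K$ principal submatrices equal to $B$, on disjoint index sets, and let $0<\eta\le1/2$. Let $\Delta$ be a largest simplex of a cover with fewer than $\exp(\eta K/2)$ members. Then, for a suitable order of the vertices, $V^TAV$ has a principal submatrix $B'$ with $|B'-B|\le4\eta|A|$.*

*Proof* The row sums $\sigma_i$ of $V$ add up to $n$, so $\prod_i\sigma_i\le1$. Row $i$ has squared norm at most $\sigma_i\max_jV_{ij}$. By Hadamard's inequality,

$$(1-\eta)^K\le\exp(-\eta K)<(\det V)^2\le\prod_i\max_jV_{ij}.$$

Hence one of the $K$ index sets consists entirely of rows with an entry above $1-\eta$. For each $i$ in this set there is a vertex $v^i$ with $\|v^i-e_i\|_1<2\eta$. These vertices are distinct, and $|(v^i)^TAv^j-A_{ij}|\le4\eta|A|$. □

As an example, let $G$ consist of $n/5$ disjoint 5-cycles, and let $A=B_2(G)$. The diagonal blocks are copies of the Horn matrix $H=E-2A_{C_5}$. The matrix $X=\frac53I+A_{C_5}$ is nonnegative and positive semidefinite, with $\langle H,X\rangle=-\frac53$ and $\langle E,X\rangle=\frac{55}3$. It follows that $B'\notin\mathcal S^++\mathcal N$ whenever $|B'-H|<\frac1{11}$. Lemma 3.1 with $\eta=\frac1{50}$ gives

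$$T(B_2(G),\mathcal S^++\mathcal N)\ge\exp(n/500),$$

although $G$ has only $2n$ nonempty cliques.

A similar gap occurs for every checkable family, unless NP = co-NP. It persists when $B_\omega$ is shifted into the interior of the cone, as suggested in [21, Theorem 3.3].

**Theorem 3.2** *Assume NP $\ne$ co-NP. Let $\mathcal M$ be checkable and $0<\varepsilon<1$. For infinitely many $n$ there is a graph $G$ on $n$ nodes, with components of at most $n^\varepsilon$ nodes and clique number $\omega$, such that*

$$T^{\rm mid}\big(B_\omega(G)+\tfrac1{4\omega}E,\ \mathcal M_n\big)>\exp(n^{1-\varepsilon}).$$

*If $\mathcal M$ is monotone, the same holds for $T$.*

*Proof* Suppose that the assertion fails for all large $n$, and fix an integer $q>3/\varepsilon$. Given a large graph $F$ on $m$ nodes, let $G$ consist of $K=m^{q-1}$ disjoint copies of $F$. Then $n=m^q$, and both graphs have the same clique number $\omega$. Put $A=B_\omega(G)+E/(4\omega)$, so that $|A|\le\omega\le m$.

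For $\eta=1/(100m^2)$ we have $\eta K/2=m^{q-3}/200>n^{1-\varepsilon}$. We may therefore apply Lemma 3.1 to a certifying cover with at most $\exp(n^{1-\varepsilon})$ members, and Lemma 2.2 to its largest simplex. This gives $C\in\mathcal M_n$ of polynomial encoding length and a $0/1$ matrix $W$ with

$$W^TCW\le B_\omega(F)+\Big(\frac1{4\omega}+\frac1{25\omega}+2^{-n}\Big)E\le B_\omega(F)+\frac1{3\omega}E.$$

Lemma 2.3 yields NP = co-NP. □

These graphs have at most $n2^{n^\varepsilon}$ cliques. For $\varepsilon<1/2$, the algorithm is thus far slower on them than clique enumeration.

## 4 Embedding a matrix in a single simplex

### 4.1 The embedding theorem

Lemma 3.1 cannot give superexponential bounds, because a simplex of volume $n^{-\beta n}$ need not have any vertex near a unit vector. Many of its vertices do have a coordinate of inverse polynomial size that is much larger than $1/n$. We arrange copies of $B$ at random so that averaging suitable vertices preserves the contribution of these coordinates and disperses everything else.

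For $mr\le n$, let $W_{m,r}$ be the $n\times m$ matrix whose $a$th column has entries $1/r$ in rows $(a-1)r+1,\dots,ar$ and zeros elsewhere.

**Theorem 4.1** *Let $0<\gamma<1/80$ and $\beta=1/16-5\gamma$. For all sufficiently large $n$ and all $m\le n^\gamma$, there are an integer $r$ and matrices $R_1,\dots,R_K\in\{0,1\}^{m\times n}$, with $Km\le n^{3/4}$, for which the following holds. Put*

$$\Phi(B)=\sum_{k=1}^KR_k^TBR_k,\qquad W=W_{m,r}.$$

*Every cover $\mathcal P$ with $|\mathcal P|\le n^{\beta n}$ contains a simplex of volume at least $1/(2|\mathcal P|)$ such that, for some order of its vertices and some $\theta\in[n^{-1/8},1]$,*

$$\big|W^TV^T\Phi(B)VW-\theta^2B\big|\le n^{-\gamma}\theta^2|B|\qquad\text{for all }B\in\mathcal S_m.\tag{3}$$

The proof needs two lemmas. Throughout this section, $\ell=\ln n$ and $n$ is sufficiently large.

### 4.2 Simplices in a small cover

By a *matching* in a matrix we mean a set of positions no two of which share a row or a column.

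**Lemma 4.2** *Let $1/n\le\tau\le1$, and let $\mathcal P$ be a cover with $|\mathcal P|\le(30\sqrt\tau)^{-n}$. Then there are a simplex in $\mathcal P$ of volume at least $1/(2|\mathcal P|)$, a vector $s\ge0$ with $Vs\le2\ell e$, and a matching of at least $n/\ell$ positions $(i,j)$ such that*

$$s_jV_{ij}\ge\tau\quad\text{and}\quad s_j\le\ell.$$

*Proof* Let $\Omega=\{x\in\Delta^S: x\le(2\ell/n)e\}$. Its complement has volume at most $n(1-2\ell/n)^{n-1}\le1/2$. So some $\Delta\in\mathcal P$ has $\operatorname{vol}(\Delta\cap\Omega)\ge1/(2|\mathcal P|)$. With $\Lambda=\{\lambda\in\Delta^S:V\lambda\in\Omega\}$ we have

$$\operatorname{vol}(\Delta\cap\Omega)=|\det V|\operatorname{vol}(\Lambda).$$

Let $\lambda^*$ maximize $\prod_j\lambda_j$ on $\Lambda$, and put $s=n\lambda^*$. Then $Vs\le2\ell e$ and $e^Ts=n$. Dirichlet's integral and the inequality $\Gamma(n)\le n^{n/2}\Gamma(n/2)$ give

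$$\operatorname{vol}(\Lambda)\prod_js_j^{-1/2}\le\int_{\Delta^S}\prod_j(n\lambda_j)^{-1/2}\,d\!\operatorname{vol}=\frac{\pi^{n/2}\,\Gamma(n)}{n^{n/2}\,\Gamma(n/2)}\le\pi^{n/2}.$$

Thus $Y=V\operatorname{diag}(s)^{1/2}$ satisfies

$$|\det Y|\ge\frac{\pi^{-n/2}}{2|\mathcal P|}.\tag{4}$$

Call $(i,j)$ heavy if $s_jV_{ij}\ge\tau$. Suppose that every matching of heavy positions has fewer than $2n/\ell$ elements. By König's theorem, all heavy positions lie in a set $I_0$ of rows or a set $J_0$ of columns, where $|I_0|+|J_0|<2n/\ell$.

Laplace expansion along the rows $I_0$ writes $\det Y$ as a sum of at most $2^n$ signed products of two complementary minors. We apply Hadamard's inequality to the columns of both minors. Every column has norm at most $\sqrt n$. In the minor avoiding $I_0$, more than $n-2n/\ell$ columns lie outside $J_0$, and each of these has squared norm

$$\sum_{i\notin I_0}s_jV_{ij}^2\le\tau\sum_iV_{ij}=\tau.$$

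Consequently,

$$|\det Y|\le2^n\tau^{n/2}(n/\tau)^{n/\ell}\le2^n\exp(2n)\,\tau^{n/2}.$$

Since $2\exp(2)\sqrt\pi<27$, this and (4) give $|\mathcal P|\ge\frac12(27\sqrt\tau)^{-n}$, contrary to our assumption.

So there is a matching of at least $2n/\ell$ heavy positions. Because $e^Ts=n$, at most $n/\ell$ of them have $s_j>\ell$. We remove those. □

### 4.3 A matrix without approximate symmetries

**Lemma 4.3** *Let $N\le n^{3/4}$ and $p=n^{-1/2}$. There is $R\in\{0,1\}^{N\times n}$ with the following properties.*

1. *The matrix $Z=R-p\,ee^T$ satisfies $\|Z\|\le n^{1/4}\ell$.*
2. *The off-diagonal part $O$ of $RR^T$ satisfies $\|O\|_F\le n^{3/4}\ell$.*
3. *If $U\ge0$ is an $n\times n$ matrix with zero diagonal and all row and column sums at most one, then $\|RUR^T\|_F\le n^{3/4}\ell^2$.*

*Proof* Let the entries of $R$ be independent and equal to one with probability $p$. Put $\sigma=n^{1/4}\ell$.

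The matrix $Z$ is a sum of independent centered matrices $Z_{gi}e_ge_i^T$ of norm at most one, with variance parameter at most $pn=\sqrt n$. The matrix Bernstein inequality [24, Theorem 1.6] gives

$$\Pr(\|Z\|>\sigma)\le2n\exp\Big(-\frac{\sigma^2/2}{\sqrt n+\sigma/3}\Big)\to0.$$

Each off-diagonal entry of $RR^T$ is binomial with mean $np^2=1$, so its second moment is at most 2. By Markov's inequality, property 2 fails with probability at most $2/\ell^2$.

For property 3, first consider matrices of the form

$$U=\sum_{k=1}^te_{i_k}e_{j_k}^T\qquad\text{with }i_1,\dots,i_t,j_1,\dots,j_t\text{ all distinct}.\tag{5}$$

There are at most $(n+1)^n$ of them. Let $Z'$ consist of the columns $i_1,\dots,i_t$ of $Z$, and $X$ of the columns $j_1,\dots,j_t$ of $R$. Then $Z'$ and $X$ are independent, and

$$RUR^T=Z'X^T+p\,e(Xe)^T.\tag{6}$$

Condition on a value of $Z'$ with $\|Z'\|\le\sigma$. The function $f(X)=\|Z'X^T\|_F$ is convex and $\sigma$-Lipschitz for the Frobenius norm. Moreover,

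$$\mathbb Ef^2=N\big(p(1-p)\|Z'\|_F^2+p^2\|Z'e\|^2\big)\le N\sigma^2(pN+p^2n)\le2n\sigma^2.$$

A convex $\sigma$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $\sigma u$ with probability at most $\exp(-u^2/2)$, see [3, Theorem 6.10]. For $u=2\sqrt{n\ell}$, this probability is $n^{-2n}$.

Property 1 implies $\|Z'\|\le\sigma$ for every choice of columns. A union bound therefore shows that, with probability tending to one, properties 1 and 2 hold and

$$\|Z'X^T\|_F\le\sigma\big(\sqrt{2n}+2\sqrt{n\ell}\big)$$

for all matrices (5). Fix such an $R$. By property 1,

$$\|Xe\|\le\|Re\|\le\sigma\sqrt n+pn\sqrt N\le2n^{7/8}.$$

So the last term of (6) has Frobenius norm at most $2n^{3/4}$. Hence $\|RUR^T\|_F\le3n^{3/4}\ell^{3/2}$ for all matrices (5).

A partial permutation matrix with zero diagonal describes disjoint directed paths and cycles. Their arcs can be colored with three colors so that arcs of the same color have no common node. Such a matrix is therefore a sum of three matrices (5). Finally, every $U$ in property 3 is a convex combination of partial permutation matrices with zero diagonal, by integrality of the bipartite matching polytope. Thus $\|RUR^T\|_F\le9n^{3/4}\ell^{3/2}\le n^{3/4}\ell^2$. □

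### 4.4 Averaging the vertices

*Proof (of Theorem 4.1)* Put

$$K=\lfloor n^{3/4}/m\rfloor,\qquad N=Km,\qquad r=\lceil n^{1/2-4\gamma}/2\rceil,\qquad\tau=n^{-1/8+8\gamma}.$$

Take $R$ from Lemma 4.3 and divide its rows into consecutive blocks $R_1,\dots,R_K$ of $m$ rows each. Then $\Phi(B)=R^T\operatorname{diag}(B,\dots,B)R$.

Let $|\mathcal P|\le n^{\beta n}$. Since $\tau^{-1/2}=n^{\beta+\gamma}$, Lemma 4.2 applies. We use the simplex, the vector $s$ and the matching it provides.

*Step 1: Selecting vertices.* The matched entries of $V$ lie in $[\tau/\ell,1]\subseteq[n^{-1/8},1]$. This range is covered by at most $n^{3\gamma}\ell$ intervals $[\theta,(1+n^{-3\gamma})\theta]$ with $\tau/\ell\le\theta\le1$. One of them contains at least $n^{1-3\gamma}/\ell^2\ge n^{1-4\gamma}$ matched entries. We obtain an index set $I$ with $|I|\ge n^{1-4\gamma}$ and distinct vertices $v^i$, $i\in I$, such that

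$$\theta\le v^i_i\le(1+n^{-3\gamma})\theta\le2\theta.$$

The component of $s$ belonging to $v^i$ is at least $\tau/(2\theta)$. From $Vs\le2\ell e$ we get

$$\sum_{i\in I}v^i\le\frac{4\ell\theta}{\tau}\,e.$$

Let $U$ have $i$th column $v^i-v^i_ie_i$ for $i\in I$, and zero columns otherwise. It is nonnegative and has zero diagonal. Since $4\ell\theta/\tau\ge1$, all its row and column sums are at most $4\ell\theta/\tau$. Lemma 4.3 gives

$$\|RUR^T\|_F\le4\theta n^{3/4}\ell^3/\tau.\tag{7}$$

*Step 2: Selecting a block.* For a row $g$ of $R$, let $I_g=\{i\in I:R_{gi}=1\}$ and define $\xi_g\ge0$ by

$$\xi_g^2=(|I_g|-p|I|)^2+\|Oe_g\|^2+\theta^{-2}\|RUR^Te_g\|^2.$$

The numbers $|I_g|-p|I|$ are the entries of $Z\sum_{i\in I}e_i$. By Lemma 4.3 and (7),

$$\sum_g\xi_g^2\le2n^{3/2}\ell^2+16n^{3/2}\ell^6/\tau^2\le18n^{3/2}\ell^6/\tau^2.$$

There are $K\ge n^{3/4-\gamma}/2$ blocks. So the rows $g_1,\dots,g_m$ of some block all satisfy

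$$\xi_{g_a}\le6\ell^3n^{3/8+\gamma/2}/\tau=6\ell^3n^{1/2-15\gamma/2}\le\xi:=n^{1/2-7\gamma}.$$

Each set $I_{g_a}$ has at least $p|I|-\xi$ elements. It shares at most $O_{g_bg_a}\le\xi$ of them with $I_{g_b}$ for $b\ne a$. Since

$$p|I|-m\xi\ge n^{1/2-4\gamma}-n^{1/2-6\gamma}\ge r,$$

we can choose pairwise disjoint sets $J_a\subseteq I_{g_a}$ with exactly $r$ elements each. Order the vertices so that the columns of $VW$ are

$$w_a=\frac1r\sum_{i\in J_a}v^i,\qquad a=1,\dots,m.$$

*Step 3: Estimating the error.* We have

$$Rw_a=\frac1r\sum_{i\in J_a}v^i_i\,Re_i+\frac1r\,RU\sum_{i\in J_a}e_i.$$

Entry $g_a$ of the first term lies between $\theta$ and $(1+n^{-3\gamma})\theta$. Any other entry $g$ lies between $0$ and $2\theta O_{gg_a}/r$. The second term lies entrywise between $0$ and $RUR^Te_{g_a}/r$. Hence

$$Rw_a=\theta(e_{g_a}+z_a),\qquad\|z_a\|\le n^{-3\gamma}+3\xi/r\le7n^{-3\gamma}.$$

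The matrix $\operatorname{diag}(B,\dots,B)$ has entry $B_{ab}$ in position $(g_a,g_b)$, and its spectral norm is at most $m|B|$. Therefore

$$|w_a^T\Phi(B)w_b-\theta^2B_{ab}|\le\theta^2m|B|\big(14n^{-3\gamma}+49n^{-6\gamma}\big)\le n^{-\gamma}\theta^2|B|,$$

which is (3). □

We will use the theorem in the following form.

**Corollary 4.4** *In the setting of Theorem 4.1, let $B\in\mathcal C_m$ be integral with $|B|\le n^\gamma$. Then $A=n\Phi(B)+E$ belongs to $\mathcal C_n^{\mathbb Z}$. For the simplex given by the theorem, there is $\mu\in(0,1]$ with*

$$|\mu W^TV^TAVW-B|\le n^{-\gamma}(|B|+1).$$

*Proof* The matrix $\Phi(B)$ is integral and copositive, so $x^TAx\ge1$ on $\Delta^S$. Also

$$|A|\le nKm^2|B|+1\le n^{7/4+2\gamma}+1\le n^2.$$

Take $\mu=1/(n\theta^2)\le n^{-3/4}$. The columns of $VW$ sum to one, so the summand $E$ contributes $\mu\le n^{-\gamma}$ to each entry. The estimate now follows from (3). □

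## 5 What the choice of $\mathcal M$ can achieve

Fix $0<\beta<1/16$, and define $\gamma$ by $\beta=1/16-5\gamma$.

### 5.1 Checkable sets

**Theorem 5.1** *Assume NP $\ne$ co-NP, and let $\mathcal M$ be checkable. For infinitely many $n$ there is $A\in\mathcal C_n^{\mathbb Z}$ with*

$$T^{\rm mid}(A,\mathcal M_n)>n^{\beta n}.$$

*If $\mathcal M$ is monotone, the same holds for $T$.*

*Proof* Suppose that the assertion fails for all large $n$, and fix an integer $q\ge3/\gamma$. Let $F$ be a large graph with $m$ nodes and clique number $\omega$. Put $n=m^q$, so that $n^\gamma\ge m^3$.

The matrix $B=B_\omega(F)$ is integral and copositive, with $|B|\le m$. Hence $A=n\Phi(B)+E\in\mathcal C_n^{\mathbb Z}$ has a certifying cover of the relevant kind with at most $n^{\beta n}$ members. The simplex in Corollary 4.4 has volume at least $n^{-n}$, so Lemma 2.2 provides $C\in\mathcal M_n$ of encoding length polynomial in $m$.

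Permute the rows of $W$ to match the order of vertices used for $C$. Since $\mu\le1$ and the columns of $W$ sum to one,

$$|\mu W^TCW-B|\le\frac{m+1}{m^3}+2^{-n}\le\frac1{3\omega}.$$

Lemma 2.3 yields NP = co-NP. □

The verifier in this proof never sees $\Phi$. Only the existence of $\Phi$ is used, so the probabilistic construction does not call for a stronger complexity assumption.

Nor can the assumption be weakened. If NP = co-NP, then the family $\mathcal M_n=\mathcal C_n$ is checkable and monotone, and one simplex always suffices. Thus *some checkable monotone family certifies all of $\mathcal C_n^{\mathbb Z}$ with at most $n^{\beta n}$ simplices per matrix, for all large $n$, if and only if NP = co-NP.*

### 5.2 Semidefinite representable sets

A set has a *semidefinite lift of size $s$* if it is a linear image of the intersection of $\mathcal S_s^+$ with an affine subspace. We call $\mathcal M$ *permutation invariant* if $Q^T\mathcal MQ=\mathcal M$ for all permutation matrices $Q$. This says that the outcome of the test does not depend on how the vertices are numbered. The lift itself need not have any symmetry, and its data may be arbitrary real numbers.

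**Theorem 5.2** *There is $c=c(\beta)>0$ such that, for all sufficiently large $n$, some $A\in\mathcal C_n^{\mathbb Z}$ satisfies*

$$T(A,\mathcal M)>n^{\beta n}$$

*for every permutation invariant $\mathcal M\subseteq\mathcal C_n$ with a semidefinite lift of size at most $\exp(n^c)$, and hence for every subset of such a set.*

We need two known facts. The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\langle X_i,Y_j\rangle$ with $X_i,Y_j\in\mathcal S_s^+$. It is subadditive. The first fact is a form of the factorization theorem of [10].

**Lemma 5.3** *Let $\mathcal M$ have a semidefinite lift of size $s$. Let $C_i\in\mathcal M$, and let $\varphi_j$ be linear functionals that are nonnegative on $\mathcal M$. Then the matrix $(\varphi_j(C_i))$ has psd rank at most $s+1$.*

*Proof* Write $\mathcal M=\pi(\mathcal S_s^+\cap L)$. After passing to a face of $\mathcal S_s^+$, we may assume that $L$ contains a positive definite matrix. Strong duality gives $Y_j\in\mathcal S^+$ and $y_j\ge0$ with $\varphi_j(\pi(X))=\langle X,Y_j\rangle+y_j$ on $L$. Choose preimages $X_i\in\mathcal S^+\cap L$ of $C_i$, and use the factors $\operatorname{diag}(X_i,1)$ and $\operatorname{diag}(Y_j,y_j)$. □

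The second fact follows from the work of Lee, Raghavendra and Steurer [14].

**Lemma 5.4** *Let $k$ be odd and sufficiently large, and let $h=k^7$. The matrix with entries*

$$\Big(\sum_{i\in S}x_i-\frac k2\Big)^2-\frac18,\qquad S\subseteq\{1,\dots,h\},\ |S|=k,\quad x\in\{0,1\}^h,\tag{8}$$

*has psd rank at least $2^k$.*

*Proof* Expectations refer to the uniform distribution on $\{0,1\}^k$. A pseudo-density of degree $d$ is a function $D$ with $\mathbb ED=1$ and $\mathbb E(Df^2)\ge0$ for all polynomials $f$ of degree at most $d/2$.

Theorem 3.8 of [14] states the following. If $g:\{0,1\}^k\to[0,1]$ satisfies $\mathbb E(Dg)<-\varepsilon$ with $0<\varepsilon\le1$, and $h\ge2k$, then the matrix $(g(x_S))$ has psd rank at least

$$\Big(\frac{c_0\,\varepsilon h}{dk^2\|D\|_\infty\ln h}\Big)^{d/4}\Big(\frac{\varepsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eg},$$

where $c_0>0$ is absolute. Theorem 5.3 of [14], which builds on [11], provides a pseudo-density of degree $k$ with $\|D\|_\infty\le k^{3/2}$ and $\mathbb E\big(D\,(\sum_ix_i-k/2)^2\big)=0$.

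Take $g=k^{-2}\big((\sum_ix_i-k/2)^2-\frac18\big)$ and $\varepsilon=1/(9k^2)$. The first bracket is then of order $\sqrt k/\ln k$, and the other factors are at least inverse polynomial in $k$. □

*Proof (of Theorem 5.2)* Let $k$ be the largest odd integer with $k^{17}\le n^\gamma$. Put $h=k^7$ and $m=2h+1$. Let $B$ be the matrix of the following form in $(t,x,y)\in\mathbb R\times\mathbb R^h\times\mathbb R^h$:

$$16\Big(\sum_{i=1}^kx_i-\frac k2t\Big)^2-3t^2+192k\sum_{i=1}^k\big((x_i+y_i-t)^2+x_iy_i\big).\tag{9}$$

It is integral, and $|B|\le200k^2$.

We first check that $B$ is copositive. Let $x,y\ge0$. The case $t=0$ is clear, so take $t=1$ and put $d_i=(x_i+y_i-1)^2+x_iy_i$. If $x_i\le y_i$, then $x_i\le\sqrt{d_i}$. Otherwise $y_i\le\sqrt{d_i}$, and so $|x_i-1|\le2\sqrt{d_i}$. Thus $\sum_{i\le k}x_i$ is within $b=2\sum_{i\le k}\sqrt{d_i}$ of an integer. As $k$ is odd, the number $a=|\sum_{i\le k}x_i-k/2|$ satisfies $a+b\ge1/2$. Two applications of the Cauchy–Schwarz inequality give

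$$a^2+12k\sum_{i\le k}d_i\ge a^2+3b^2\ge\tfrac34(a+b)^2\ge\tfrac3{16}.$$

Hence (9) is nonnegative.

Now let $A=n\Phi(B)+E$. Suppose that $T(A,\mathcal M)\le n^{\beta n}$, where $\mathcal M$ is permutation invariant and has a lift of size $s$. Put $\delta=(h+1)^{-2}$. Since $n^{-\gamma}(|B|+1)\le201k^{-15}\le\delta$, Corollary 4.4 gives $C=V^TAV\in\mathcal M$ and $\mu>0$ with

$$\mu W^TCW\le B+\delta E.$$

For a set $S$ of $k$ indices, let $B_S$ be the matrix of (9) with both sums taken over $S$. Then $B_S=Q_S^TBQ_S$ for a permutation matrix $Q_S$. The columns of $W$ are uniform on disjoint sets of equal size, so $WQ_S=\hat Q_SW$ for a permutation matrix $\hat Q_S$ of order $n$. By invariance, $C_S=\hat Q_S^TC\hat Q_S$ lies in $\mathcal M$, and

$$B_S+\delta E=\mu W^TC_SW+N_S\qquad\text{with }N_S\ge0.$$

Evaluate both sides at $z_x=(1,x,e-x)$ for $x\in\{0,1\}^h$. Since $e^Tz_x=h+1$, we obtain

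$$16\Big(\sum_{i\in S}x_i-\frac k2\Big)^2-2=\mu\,(Wz_x)^TC_S(Wz_x)+z_x^TN_Sz_x.$$

The left side is 16 times the matrix (8). The functionals $C\mapsto(Wz_x)^TC(Wz_x)$ are nonnegative on $\mathcal M$, so the first term on the right has psd rank at most $s+1$ by Lemma 5.3. The second term is an inner product of nonnegative vectors of length $m^2$, so it has psd rank at most $m^2$. Lemma 5.4 gives $s+1+m^2\ge2^k$. For $c=\gamma/18$ and large $n$, this forces $s>\exp(n^c)$. □

Theorem 5.2 covers $\mathcal N$, $\mathcal H$ and $\mathcal S^++\mathcal N$, as well as the subcones of $\mathcal S^++\mathcal N$ in [23]. Level $j$ of Parrilo's hierarchy [18] is permutation invariant and has a lift of size at most $n^{j+2}$. The theorem therefore also covers all levels $j\le n^{c/2}$ and the corresponding subcones of [6,19].

## 6 Conclusion

We have bounded what a better set $\mathcal M$ can do for the algorithm of [21]. For sets containing $\mathcal N$, the logarithm of the worst-case number of simplices is $O(n\log n)$. It is also $\Omega(n\log n)$ for permutation invariant sets with lifts of size at most $\exp(n^c)$. Unless NP = co-NP, the same lower bound holds infinitely often for checkable monotone families. In these settings, simplicial subdivision is asymptotically slower in the worst case than examining all principal submatrices.

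The bounds take effect only for very large $n$, so they are consistent with the speedups observed in [21]. Our hardest matrices come from a probabilistic construction and are not clique matrices; for the latter we have only the weaker bounds of Sect. 3. We have not determined the best constant in the exponent, which lies between $1/16$ and $1$.
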